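# On the power envelope for sphericity tests in large panel data models with general populations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies tests for sphericity of the errors in a fixed-effects panel with $n$ units and $T$ periods, when the null hypothesis does not impose cross-sectional independence. Under the null, the error vectors are i.i.d. over time, independent of the regressors, and have bounded marginal moments of a fixed order $q\ge4$. We let $T\to\infty$ with $n/T$ bounded away from zero and no upper bound on $n$. We find the exact asymptotic power envelope against Gaussian alternatives with a fixed number of factors and unknown loading directions. It is the Gaussian envelope of Onatski, Moreira and Hallin with one term of a Taylor series deleted, namely the term that corresponds to John's test. No test that is asymptotically equivalent to John's test under normality is valid for this null. All the higher-order information survives, including the threshold $\sqrt{n/T}$ for consistent detection of a factor. The envelope is attained pointwise by residual-based tests with standard normal critical values.

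## 1 Introduction

We work with the panel regression with individual effects
$$y_{it}=x_{it}'\beta+\mu_i+\nu_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T.\tag{1.1}$$
The number of regressors is fixed and the effects $\mu_i$ are unrestricted. Write $\nu_t=(\nu_{1t},\dots,\nu_{nt})'$, $\Sigma_n=\operatorname{cov}(\nu_t)$ and $\sigma^2=\operatorname{tr}\Sigma_n/n>0$. The testing problem is
$$H_0:\Sigma_n=\sigma^2I_n\qquad\text{vs}\qquad H_1:\Sigma_n\ne\sigma^2I_n .$$
Throughout the paper,
$$T\to\infty,\qquad c_T=n/T\ge c_0>0.\tag{1.2}$$
This scheme contains the large-panel (LPA) and ultra-large panel (ULPA) schemes of Li (2022). It also allows $n\ge T^2$.

The standard procedure is the test of John (1971). Its large-dimensional theory is due to Ledoit and Wolf (2002) for normal data, and to Wang and Yao (2013) and Li and Yao (2016) for independent components. Chen, Zhang and Zhong (2010) gave a U-statistic version. Baltagi, Feng and Kao (2011) applied John's test to panel residuals. Li (2022) removed their normality assumption and stressed that the null limit is *dimension-proof*, that is, the same for very different ratios $n/T$.

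The general populations of Li (2022) still have independent components, so the units are fully independent under the null. But $H_0$ only says that they are uncorrelated with a common variance. It allows shared volatility and rare common shocks. Calibrations are available for elliptical and related models (Zou et al., 2014; Yang, Zheng and Chen, 2021), for structured dependence (Yin and Zhou, 2026), and under moment-ratio conditions (Kim and Ramdas, 2024). All of them restrict the joint law of the units. The known power envelope (Onatski, Moreira and Hallin, 2013, 2014) is for a Gaussian null.

We ask how much power is possible when only marginal moments are restricted. To our knowledge, this envelope has not been determined. Our contributions are the following.

1. **We construct dimension-proof tests that are valid under arbitrary cross-sectional dependence.** The errors need only be i.i.d. over time, independent of the regressors, and have bounded marginal fourth moments (Theorem 3.1).

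2. **We determine the exact power envelope.** Against a fixed number of Gaussian factors in Gaussian noise, with unknown loading directions, the general null removes the contribution of John's statistic and nothing else (Theorem 4.2). The answer is the same for every moment order $q\ge4$ and throughout (1.2).

3. **We show that John's test cannot be repaired.** Any test asymptotically equivalent to it under normality has worst-case size tending to one (Corollary 4.1).

Several ingredients have precedents. Cycle statistics were used by Kong and Valiant (2017) to estimate spectra, and by Banerjee and Ma (2018) to expand likelihood ratios in Gaussian noise, following the second moment method of Janson (1995). Hiding a moment in a rare event goes back to Bahadur and Savage (1956). Diakonikolas and Kane (2021) used a mixture component that offsets a covariance perturbation, with a constant fraction of the sample contaminated. Our main technical step shows that, after a simple screen, the unobserved part of a spherical population cannot bias suitable cycle statistics of order three and higher upwards.

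Section 2 reviews John's test and the Gaussian envelope. Section 3 presents the new tests, Section 4 studies power, and Section 5 concludes. Proofs are in the Appendix.

## 2 John's test and the Gaussian power envelope

Fix $\alpha\in(0,1/2)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$.

### 2.1 John's test for raw data and for residuals

With $S_T=T^{-1}\sum_t\nu_t\nu_t'$, John's statistic is $U=n\operatorname{tr}S_T^2/(\operatorname{tr}S_T)^2-1$. For normal errors the test rejects when
$$TU-n-1>2z_\alpha.\tag{2.1}$$
The tests of Baltagi, Feng and Kao (2011) and Li (2022) use the within residuals $\hat\nu_t$ and adjust the centring. Under normality and the LPA scheme $c_T\to c\in(0,\infty)$, they are asymptotically equivalent to (2.1) under the null.

### 2.2 Power against factor alternatives

Following Baltagi, Kao and Wang (2017) and Li (2022), consider
$$\nu_t=\sum_{j=1}^r\xi_jf_{tj}+\epsilon_t,\qquad|\xi_j|^2=h_j=\tau_j\sqrt{c_T},\qquad\tau_1\ge\dots\ge\tau_r>0.\tag{2.2}$$
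The loadings $\xi_j$ are orthogonal. The variables $f_{tj}$ and $\epsilon_{it}$ are independent, with mean zero and variance one. Put
$$s_k=\sum_{j=1}^r\tau_j^k,\qquad V_l(\tau)=\sum_{k\ge l}\frac{s_k^2}{2k}.$$

Take normal errors, the LPA scheme and $\tau_1<1$. Onatski, Moreira and Hallin (2014) showed that the envelope of invariant tests is $\Phi(\sqrt{V_1}-z_\alpha)$ when the scale is known, and $\Phi(\sqrt{V_2}-z_\alpha)$ when it is not. They also showed that John's test has limiting power
$$\Phi(s_2/2-z_\alpha).\tag{2.3}$$
Thus an unknown scale costs the term $k=1$, and John's test uses only the term $k=2$.

## 3 Extension to general populations

**Assumption 1.** The regressors are independent of the errors.

**Assumption 2.** The vectors $\nu_t$ are i.i.d. with mean zero, and $\max_iE|\nu_{it}|^q\le C_0\sigma^q$. Here $q\ge4$ and $C_0>E|N(0,1)|^q$ are fixed.

Let $\mathcal P_0$ be the set of all laws of $\nu_t$ that satisfy Assumption 2 and $H_0$. A sequence of tests $\phi_T$ is *valid* if $\limsup_T\sup_{\mathcal P_0}E\phi_T\le\alpha$. The next assumption is used only to compute power.

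**Assumption 3.** $\nu_t=\Gamma z_t$, where $\Gamma$ is a nonrandom matrix with $n$ rows and the $z_t$ are i.i.d. Their coordinates are independent, with mean zero, variance one and eighth moments bounded by a constant.

Divide the periods into $B$ blocks of length $m=\lceil\log T\rceil$. We discard fewer than $m$ periods if necessary and write $T=Bm$. Write $s\nsim t$ when $s$ and $t$ lie in different blocks. For $t$ in block $b$, let
$$\hat e_t=\frac1{\hat\sigma}\sqrt{\frac m{m-1}}\Big(\hat\nu_t-\frac1m\sum_{s\in b}\hat\nu_s\Big),$$
with $\hat\sigma$ chosen so that $\sum_t|\hat e_t|^2=nT$. If this is impossible, we accept $H_0$. Put
$$\hat R_t=\frac{|\hat e_t|^2}n,\qquad\hat A_{st}=\frac{\hat e_s'\hat e_t}{\sqrt n},\qquad\hat Z_b=\frac1m\sum_{t\in b}(\hat e_t\hat e_t'-\hat R_tI_n).$$
For $k\ge3$, averaging over ordered $k$-tuples of distinct blocks, define
$$\hat Y_k=c_T^{-k/2}\operatorname{ave}\operatorname{tr}(\hat Z_{b_1}\cdots\hat Z_{b_k}),\qquad
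\hat\omega_k=\max\Big\{1,\Big(\frac mn\Big)^k\operatorname{ave}\big[\operatorname{tr}(\hat Z_{b_1}\cdots\hat Z_{b_k})\big]^2\Big\}.$$

Let $L=\log^2T$ and $\delta=T^{-2/5}$. The *screen* $\hat{\mathcal S}$ is the event
$$\max_t\hat R_t\le L,\qquad\max_{s\nsim t}|\hat A_{st}|\le L,\qquad\min_t\Big(\operatorname*{ave}_{s:\,s\nsim t}\hat A_{st}^2-\hat R_t\Big)\ge-\delta.\tag{3.1}$$
The last inequality checks that, in the direction of each observation, the other observations display almost all the variance that $H_0$ requires.

Call a polynomial $\psi(x)=\sum_{k=3}^Ka_kx^k$ *admissible* if $\psi(-x)\le-cx^3$ for all $x\ge0$ and some $c>0$. The simplest example is $x^3$. The *screened cycle (SC) test* rejects when $\hat{\mathcal S}$ occurs and
$$\sum_{k=3}^Ka_k\hat Y_k>z_\alpha\Big(\sum_{k=3}^K2k\,a_k^2\,\hat\omega_k\Big)^{1/2}.\tag{3.2}$$

**Theorem 3.1.** *Under Assumption 1 and (1.2), the SC test is valid for every fixed admissible $\psi$. This holds uniformly in $\beta$, the individual effects and the law of the regressors.*

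The theorem follows from two propositions. The first treats the true errors and the second the effect of using residuals. The symbols $\tilde O$ and $\tilde O_p$ hide fixed powers of $\log T$. Let
$$D_n=c_T^{-1/2}(\Sigma_n/\sigma^2-I_n).$$
By scale invariance we may take $\sigma=1$. Let $e_t,R_t,A_{st},Y_k$ be the quantities above, computed with $\nu_t$ in place of $\hat\nu_t$ and $1$ in place of $\hat\sigma$. We consider two kinds of sequences of populations.

- **Case (N):** the laws belong to $\mathcal P_0$ and $\liminf P(\hat{\mathcal S})>0$.
- **Case (L):** Assumption 3 holds and $\|D_n\|_F\le\log T$.

**Proposition 3.1.** *Suppose Assumption 1 and (1.2) hold. In either case there are events $\mathcal T$, determined by the errors, with $P(\hat{\mathcal S}\setminus\mathcal T)\to0$. There are also nonrandom symmetric matrices $D$ and numbers $\kappa,\omega_k\ge0$ such that, conditionally on $\mathcal T$, for each fixed $k\ge3$,*
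$$Y_k=\operatorname{tr}D^k+\mathbb U_k+\tilde O_p(T^{-1/10})(1+\kappa).\tag{3.3}$$
*For fixed $a_3,\dots,a_K$, each conditional moment of $\sum a_k\mathbb U_k$ differs by $o(1)$ from that of $N(0,\sum2ka_k^2\omega_k)$. Moreover:*

*(a) In case (N), every admissible $\psi$ satisfies $\operatorname{tr}\psi(D)\le-c\kappa+o(1)$ for some $c>0$.*

*(b) In case (L), $P(\hat{\mathcal S})\to1$, $\kappa=\tilde O(1)$, $\operatorname{tr}D^k=\operatorname{tr}D_n^k+o(1)$ and $\omega_k\to1$.*

**Proposition 3.2.** *In the same setting, conditionally on $\mathcal T$, we have $\hat Y_k-Y_k=\tilde O_p(T^{-1/4})(1+\kappa)$. On $\hat{\mathcal S}$ we also have $\hat\omega_k=\max(1,\omega_k)+o_p(1)$.*

The matrix $D$ measures the non-sphericity of the part of the population that a sample of size $T$ can reveal. It need not vanish under $H_0$. However, removing a rare event can only remove variance, so $D$ is essentially negative semidefinite. John's statistic squares this bias, while an admissible polynomial keeps its sign.

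## 4 Asymptotic power

### 4.1 Power of the SC test

**Theorem 4.1.** *Suppose Assumptions 1 and 3 and (1.2) hold, and $\|D_n\|_F\le\log T$. For fixed admissible $\psi$, the SC test rejects with probability*
$$\Phi\bigg(\frac{\operatorname{tr}\psi(D_n)}{(\sum_k2ka_k^2)^{1/2}}-z_\alpha\bigg)+o(1).$$

In particular, the rejection probability tends to $\alpha$ under $H_0$ and Assumption 3. In the factor model (2.2), the eigenvalues of $\sigma^2D_n$ are $\tau_j-s_1/n$ and $-s_1/n$, and $\sigma^2=1+s_1/\sqrt{nT}$. Hence $\operatorname{tr}D_n^k=s_k+o(1)$ for $k\ge3$ whenever $s_2$ is bounded, for any number of factors. For example, the cubic test has power $\Phi(s_3/\sqrt6-z_\alpha)+o(1)$.

### 4.2 The power envelope

The next theorem is the main result. By *average power* we mean the power averaged over uniformly distributed orthonormal directions $\xi_j/|\xi_j|$.

**Theorem 4.2.** *Suppose Assumption 1 and (1.2) hold. Consider the alternative (2.2) with Gaussian $f_{tj}$ and $\epsilon_{it}$, and with $r$ and $\tau$ fixed. Let*
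$$\mathcal E(\tau)=\Phi\big(\sqrt{V_3(\tau)}-z_\alpha\big).$$

*(a) Every valid sequence of tests has average power at most $\mathcal E(\tau)+o(1)$, even if $\tau$, $\beta$ and the $\mu_i$ are known.*

*(b) There is a valid sequence of SC tests, with polynomials depending on $\tau$ and of slowly growing degree, whose power tends to $\mathcal E(\tau)$ uniformly over the directions.*

If $\tau_1\ge1$, then $V_3=\infty$ and $\mathcal E(\tau)=1$. If $\tau_1<1$, then
$$V_3(\tau)=\frac12\sum_{j,l=1}^r\Big\{-\log(1-\tau_j\tau_l)-\tau_j\tau_l-\frac12\tau_j^2\tau_l^2\Big\}=V_2(\tau)-\Big(\frac{s_2}2\Big)^2 .$$
The loss relative to the Gaussian envelope is exactly the square of the shift in (2.3). The threshold $h_1=\sqrt{n/T}$ for consistent detection does not move.

Part (a) rests on two likelihood ratio approximations. Let $X=(\nu_1,\dots,\nu_T)$ and $W=X'X$. Under $P_0$, let the entries of $X$ be i.i.d. standard normal. Put $\theta_k=s_k/\sqrt{2k}$ and
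$$N_1=\frac{\operatorname{tr}W-nT}{\sqrt{2nT}},\qquad N_2=\frac1{2nT}\sum_{s\ne t}\operatorname{tr}\{(\nu_s\nu_s'-I)(\nu_t\nu_t'-I)\}.$$
Densities below are taken with respect to $P_0$, and limits are taken under $P_0$.

**Proposition 4.1.** *In the setting of Theorem 4.2, let $\tau_1<1$. The law of $X$, averaged over directions, is within $o(1)$ in total variation of a law with uniformly integrable density $\mathcal L_+$. With $g_k$ i.i.d. standard normal,*
$$(\mathcal L_+,N_1,N_2)\xrightarrow{\ \mathcal D\ }\Big(\exp\sum_{k\ge1}\big(\theta_kg_k-\theta_k^2/2\big),\ g_1,\ g_2\Big).$$

**Proposition 4.2.** *Assume (1.2) and fix any $s_1,s_2>0$. Some mixture of the laws $P^{\otimes T}$, $P\in\mathcal P_0$, is within $o(1)$ in total variation of a law with uniformly integrable density*
$$\mathcal L_-=\exp\{\theta_1N_1+\theta_2N_2-(\theta_1^2+\theta_2^2)/2\}+o_p(1).$$

The null laws in Proposition 4.2 are mixtures of two centred normal laws. All their marginal moments converge to the standard normal ones, so raising $q$ does not help.

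**Corollary 4.1.** *Suppose Assumption 1 and (1.2) hold.*

*(a) If $\phi_T$ agrees with John's test (2.1) with $P_0$-probability tending to one, then $\sup_{\mathcal P_0}E\phi_T\to1$.*

*(b) Under the LPA scheme, take the Gaussian model (2.2) with $\tau_j=r^{-2/5}$ and $r\to\infty$ slowly enough. Then (2.1) has power tending to one, but every valid test has average power at most $\alpha+o(1)$.*

**Remark 4.1.** With fixed $r$, bounded $h_j$ and $c_T\to\infty$, we have $\tau\to0$. The constants in Theorem 4.2 of Li (2022) then satisfy $\eta_2=\eta_1^2$. That theorem therefore gives limiting power $\alpha$ in this setting, rather than the consistency stated after it.

### 4.3 Stronger factors

Very strong factors can make the screen fail, so we add a safeguard. Take the first period of each block, and form two disjoint sets $\mathcal I_1,\mathcal I_2$ of $B_0=\lfloor B/2\rfloor$ such periods. Let
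$$\hat C=B_0^{-3/2}\max_{\varepsilon\in\{\pm1\}^T}\sum_{s\in\mathcal I_1,\,t\in\mathcal I_2}\varepsilon_s\varepsilon_t\hat A_{st}.$$
This maximum can be approximated within a constant factor in polynomial time (Alon and Naor, 2006), which is enough for the next result.

**Theorem 4.3.** *Suppose Assumption 1 and (1.2) hold. Fix an admissible $\psi$ with nonnegative coefficients, and reject when the SC test rejects or $\hat C>\log\log T$. This test is valid. Under Assumption 3, it is consistent against (2.2) whenever $r$ is fixed and $\tau_1\to\infty$.*

## 5 Conclusion

When the null imposes only sphericity, marginal moment bounds and i.i.d. sampling over time, the power envelope against finitely many Gaussian factors is $\Phi(\sqrt{V_3}-z_\alpha)$ throughout (1.2). An unknown scale removes the first term of the Gaussian series. An unknown population also removes the second, which is John's test. Every later term can be recovered from the residuals.

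We have not determined the envelope for non-Gaussian alternatives, for a rapidly growing number of factors, for $n/T\to0$, or under serial dependence. The constants $m$, $L$ and $\delta$ were chosen for the proofs and have not been tuned for finite samples.

## Appendix A. Preliminary knowledge

Write $\Sigma=\Sigma_n$ and $\eta=n^{-1/2}=O(T^{-1/2})$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ denote the operator, Frobenius and $L^p$ norms. The constants $C$ and $c$ may change from line to line. We use the following facts.

**(F1)** For $z$ as in Assumption 3, $E(w'z)^8\le C|w|^8$ and $E(z'Mz-\operatorname{tr}M)^4\le C\|M\|_F^4$ (Whittle, 1960). Also (Nagaev, 1979),
$$P(|w'z|>x)\le Cx^{-8}\sum_aw_a^8+2\exp(-cx^2/|w|^2).$$

**(F2)** An integral operator with symmetric kernel $h$ has norm at most $\sup_uE_v|h(u,v)|$ (Schur's test).

**(F3)** If $\pm D\preceq\Delta$, then $D=\Delta^{1/2}O\Delta^{1/2}$ with $\|O\|\le1$. By Hölder's inequality, each Schatten norm of $D$ is at most that of $\Delta$.

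**(F4)** Under $P_0$, a smooth function $F$ of $X$ satisfies $\operatorname{var}F\le E|\nabla F|^2$ and $Ee^{F-EF}\le E\exp(\pi^2|\nabla F|^2/8)$ (Pisier, 1986). If $\lambda_t$ are the eigenvalues of $W$ and $\varsigma=\max_t|\sqrt{\lambda_t}-\sqrt n|$, then $P(\varsigma>\sqrt T+x)\le2e^{-x^2/2}$ (Davidson and Szarek, 2001).

**(F5)** Suppose finitely many sequences lie in Wiener chaoses of distinct fixed orders and each converges in law to $N(0,1)$. Then they converge jointly to independent limits (Peccati and Tudor, 2005). Their variances converge automatically, by hypercontractivity.

**(F6)** For fixed $r$ and large $n$, the $r\times r$ corner $O$ of a Haar orthogonal matrix has density $(1+o(1))(n/2\pi)^{r^2/2}\det(I-O'O)^{(n-2r-1)/2}$ on $\|O\|<1$ (Eaton, 1989). A uniformly distributed projector $\Pi$ of rank $\ell<n$ satisfies $P(\Pi_{11}>x\ell/n)\le\exp\{\ell(1-x+\log x)/2\}$ for $x>1$ (Dasgupta and Gupta, 2003).

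**Block U-statistics.** Suppose the blocks $(e_t)_{t\in b}$ are i.i.d. and every $e_t$ has the same law $Q$. For a function $g$ of $\ell$ vectors, let $g^\circ=\prod_i(1-E_i)g$, where $E_i$ integrates the $i$th argument against $Q$. Put
$$\mathbb U(g)=T^{\ell/2}\operatorname{ave}g^\circ(e_{t_1},\dots,e_{t_\ell}),$$
averaging over periods from distinct blocks. Two summands are uncorrelated unless they use the same set of blocks. This fact and the triangle inequality give
$$\|\mathbb U(g)\|_2=\tilde O(1)\|g\|_2,\qquad\|\mathbb U(g)\|_1\le2^\ell T^{\ell/2}\|g\|_1.\tag{A.1}$$

Let $R(u)=|u|^2/n$, $A(u,v)=\eta u'v$ and $\zeta(u)=\eta\{uu'-R(u)I\}$. Put
$$\Sigma_Q=E_Quu',\qquad\bar R=E_QR,\qquad D=\sqrt T\,E_Q\zeta=c_T^{-1/2}(\Sigma_Q-\bar RI).$$
We have $Y_k=T^{k/2}\operatorname{ave}\operatorname{tr}\{\zeta(e_{t_1})\cdots\zeta(e_{t_k})\}$. Substituting $\sqrt T\zeta=D+\sqrt T\zeta^\circ$ gives
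$$Y_k=\operatorname{tr}D^k+\sum_g\mathbb U(g).\tag{A.2}$$
The sum has $2^k-1$ terms. Each $g$ is a *word*
$$g=\operatorname{tr}\{\zeta(u_1)D^{j_1}\cdots\zeta(u_\ell)D^{j_\ell}\},\qquad\ell\ge1,\quad\sum_ij_i=k-\ell .$$
We call $A_j(u,v)=\eta u'D^jv$ a *link*. Thus $A_0=A$.

## Appendix B. Proof of Theorems 3.1 and 4.1

Each $e_t$ has mean zero and covariance $\Sigma$, and the vectors in a block are exchangeable. Let $P_e$ be their common law. In both cases (N) and (L),
$$\|\Sigma\|=O(\sqrt{c_T}\log T),\qquad\operatorname{tr}\Sigma^2=n\{1+\tilde O(T^{-1})\},\qquad ER_t^2\le C .$$
In case (L), $e_t=\Gamma\tilde z_t$, where $\tilde z_t$ has independent standardized coordinates with bounded eighth moments. So (F1) applies to it.

Let $\mathcal S_2$ be the event (3.1) for the true errors, with $(2L,2\delta)$ in place of $(L,\delta)$. Define $\mathcal S_{1/2}$ likewise with $(L/2,\delta/2)$. Write $\hat\sigma\hat e_t=e_t+w_t$ and $d_{st}=\hat\sigma^2\hat A_{st}-A_{st}$, including $s=t$.

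**Lemma B.1.** *For any i.i.d. centred errors, $\|d\|_F=O_p(\|\Sigma\|/\sqrt{c_T})$. For laws in $\mathcal P_0$, and in case (L), we also have $\hat\sigma^2=1+\tilde O_p(T^{-1/2})$, $P(\hat{\mathcal S}\setminus\mathcal S_2)\to0$ and $P(\mathcal S_{1/2}\setminus\hat{\mathcal S})\to0$.*

*Proof.* Condition on the regressors. The within regression subtracts the projection of the errors on a nonrandom space of bounded dimension. Choosing an orthonormal basis of this space gives
$$w=\sum_l\gamma_lw^{(l)},\qquad\|w^{(l)}\|_F^2\le2,\qquad E\gamma_l^2\le\|\Sigma\|,\tag{B.1}$$
with nonrandom $n\times T$ arrays $w^{(l)}$. Now $d_{st}=\eta(e_s'w_t+w_s'e_t+w_s'w_t)$ and $\sum_{s,t}E(e_s'w_t^{(l)})^2\le2T\|\Sigma\|$. This proves the first claim.

In the remaining claims $\|d\|_F=O_p(\log T)=o_p(L)$. Since $\hat\sigma^2\hat R_t=R_t+\eta d_{tt}$, Chebyshev's inequality over blocks gives the bound on $\hat\sigma^2$. Finally, $\max_t\operatorname{ave}_s|d_{st}|=\tilde O_p(T^{-1/2})$. So on either $\hat{\mathcal S}$ or $\mathcal S_{1/2}$, the last expression in (3.1) differs from its version for the true errors by $o_p(\delta)$. ∎

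**Lemma B.2.** *In case (L), $P(\mathcal S_{1/2})\to1$ and $P(e_t'|D_n|e_t>\delta\sqrt{nT})=o(1/T)$. For $s\nsim t$, we have $P(|A_{st}|>L/2)=O(1/T)$ and $EA_{st}^8\le C$.*

*Proof.* Call $u$ *good* if $R(u)\le2$ and $u'|D_n|u\le\delta\sqrt{nT}/8$. By (F1), $P(R_t>2)=O(n^{-2})$. The form $e_t'|D_n|e_t$ has mean at most $\|D_n\|_F\|\Sigma\|_F=\tilde O(\sqrt n)$. Its centred $L^4$ norm is at most $C\|\Sigma\|\|D_n\|_F=\tilde O(\sqrt{c_T})$. Hence $e_t$ fails to be good with probability $O(T^{-2})$.

For good $u$ and $v\sim P_e$, the quantity $E_vA(u,v)^2=u'\Sigma u/n$ is within $\delta/8$ of $R(u)$. Let $\pi(u)=P_v(|A(u,v)|>L/2)$. Applying (F1) with $w=\eta\Gamma'u$,
$$E[\pi(e_t);\,e_t\text{ good}]\le C\eta^8\sum_a(\Gamma'\Sigma\Gamma)_{aa}^4+2e^{-cL^2}\le C\eta^8\|\Sigma\|^6\operatorname{tr}\Sigma^2+2e^{-cL^2}=\tilde O(T^{-3}).$$
So, with probability tending to one, all $e_t$ are good, all $\pi(e_t)\le1/T$, and $|A_{st}|\le L/2$ for all $s\nsim t$.

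For good $u$ with $\pi(u)\le1/T$, Cauchy–Schwarz and (F1) give $E_v[A^2;|A|\le L/2]\ge R(u)-\delta/4$. Hoeffding's inequality over the other $B-1$ blocks and a union bound over $t$ now give the last condition of $\mathcal S_{1/2}$. Finally, $EA_{st}^8\le CE(e_t'\Sigma e_t/n)^4\le C$. ∎

### Proof of Proposition 3.1

By the two lemmas, $\liminf P(\mathcal S_2)>0$ in both cases, and $P(\hat{\mathcal S})\to1$ in case (L). Write $A=G+H$, where $G=A\,1\{|A|\le2L\}$.

**Step 1: typical vectors.** With $v\sim P_e$, call $u$ *typical* if
$$R(u)\le2L,\qquad P_v(H(u,v)\ne0)\le L/B,\qquad E_vG(u,v)^2\ge R(u)-3\delta,\qquad u'|D_n|u\le\delta\sqrt{nT}.$$
Let $\mathcal T$ be the event that every $e_t$ is typical.

Suppose $e_t=u$ violates one of the first three conditions. The conditional probability of $\mathcal S_2$ is then at most $0$, $(1-L/B)^{B-1}$ or $\exp\{-2(B-1)\delta^2/(2L)^4\}$, respectively. The last bound is Hoeffding's inequality. All three bounds are $o(1/T)$. The fourth condition is automatic in case (N) and is covered by Lemma B.2 in case (L).

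Thus $P(\mathcal S_2\setminus\mathcal T)\to0$ and $\liminf P(\mathcal T)>0$. In particular, statements in probability remain true conditionally on $\mathcal T$. Let $p$ be the probability that a given block contains a vector that is not typical. Since $P(\mathcal T)=(1-p)^B$, we have $p=O(1/B)$.

From now on we condition on $\mathcal T$. The blocks remain i.i.d. By exchangeability, all $e_t$ have a common law $Q$, which is carried by typical vectors. It satisfies $Q\le P_e/(1-p)$ and is within $p$ of $P_e$ in total variation. We use the notation of Appendix A for this $Q$, which defines $D$. Expectations now refer to $Q$, and $u,v$ are typical. We have
$$\Sigma_Q\preceq\frac{\Sigma}{1-p},\qquad\bar R=1+\tilde O(T^{-1/2}),\qquad0\le E_vH(u,v)^2\le\frac{u'(\Sigma_Q-I)u}n+4\delta.\tag{B.2}$$
The second relation uses $ER_t^2\le C$ and Cauchy–Schwarz. The third uses $E_vA^2=u'\Sigma_Qu/n$ and $E_vG^2\ge R(u)-3\delta-4L^2p$.

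We also have
$$\sup_uQ_v(H\ne0)=\tilde O(T^{-1}),\qquad Q^{\otimes2}(H\ne0)=\tilde O(T^{-2}).\tag{B.3}$$
The first bound is immediate. For the second, let $J$ count the pairs with $H\ne0$ among the first vectors of the $B$ blocks. By the first bound, $\operatorname{var}J=\tilde O(1)EJ$. Since $J=0$ on $\mathcal S_2$, the probability of $J=0$ is bounded below. Chebyshev's inequality then forces $EJ=\tilde O(1)$.

**Step 2: a matrix dominating $D$.** We find $\Delta$ such that
$$\pm D\preceq\Delta,\qquad\|\Delta\|=\tilde O(1),\qquad\operatorname{tr}\Delta+\sup_uu'\Delta u=\tilde O(\delta\sqrt{nT}),\tag{B.4}$$
and we set $\kappa=\operatorname{tr}\Delta^3$.

In case (N), let $\Lambda=c_T^{-1/2}\{(1-p)^{-1}I-\Sigma_Q\}$ and $\bar\lambda=\operatorname{tr}\Lambda/n$. By (B.2),
$$\Lambda\succeq0,\qquad\|\Lambda\|=O(1),\qquad\bar\lambda=\tilde O(\eta),\qquad u'\Lambda u=O(\delta\sqrt{nT}).$$
Since $D=\bar\lambda I-\Lambda$, the matrix $\Delta=\bar\lambda I+\Lambda$ satisfies (B.4).

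If an eigenvalue $\lambda$ of $\Lambda$ is at least $2\bar\lambda$, admissibility gives $\psi(\bar\lambda-\lambda)\le-c(\bar\lambda+\lambda)^3/27$. Otherwise both $\psi(\bar\lambda-\lambda)$ and $(\bar\lambda+\lambda)^3$ are $O(\bar\lambda^3)$. As $n\bar\lambda^3\to0$, this proves (a).

In case (L), Hölder's inequality and (F1) give $\pm(\Sigma_Q-\Sigma)\preceq\varepsilon\Sigma$ with $\varepsilon=Cp^{3/4}$. Therefore
$$\pm(D-D_n)\preceq\varepsilon c_T^{-1/2}(\Sigma+I)=\varepsilon D_n+2\varepsilon\sqrt T\eta I.$$
So $\|D-D_n\|_F=\tilde O(T^{-1/4})$ and $\operatorname{tr}D^k=\operatorname{tr}D_n^k+o(1)$. The matrix $\Delta=2|D_n|+\eta I$ satisfies (B.4), and $\kappa=\tilde O(1)$.

**Step 3: the expansion.** By (F3), $D^j=\Delta^{1/2}O_j\Delta^{1/2}$ with $\|O_j\|=\tilde O(1)$ for $j\ge1$. Hence, for $j\ge1$,
$$|u'D^jv|+|\operatorname{tr}D^j|=\tilde O(\delta\sqrt{nT}),\qquad|A_j|=\tilde O(\delta\sqrt T),\qquad E_vA_j(u,v)^2\le\eta^2\|\Sigma_Q\|\,u'D^{2j}u=\tilde O(\delta).\tag{B.5}$$
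Since $\Sigma_Q-I=\sqrt{c_T}D+(\bar R-1)I$, (B.2) and (B.5) yield
$$\sup_uE_vH(u,v)^2=\tilde O(\delta).\tag{B.6}$$
Also $|H|\le2L\sqrt n$. We call $H$ and the $A_j$ with $j\ge1$ *small* links.

First take a word in (A.2) with $\ell=1$, namely $g=\eta\{u'D^{k-1}u-R(u)\operatorname{tr}D^{k-1}\}$. Since $k\ge3$, we have $|g|=\tilde O(\eta)(u'D^2u+\operatorname{tr}D^2)$. By (F3) and Cauchy–Schwarz,
$$(u'D^2u)^2\le(u'\Delta u)(u'D\Delta Du),\qquad\operatorname{tr}(D\Delta D)\le\kappa,\qquad(\operatorname{tr}D^2)^2\le\kappa\operatorname{tr}\Delta .$$
Thus $\|g\|_2^2=\tilde O(\eta^2\delta\sqrt{nT}\sqrt{c_T}\,\kappa)=\tilde O(\delta\kappa)$.

Now let $\ell\ge2$, and expand each $\zeta(u)=\eta uu'-\eta R(u)I$. Consider a term in which $\ell'$ arguments contribute $\eta uu'$. If $\ell'\le1$, the term is $\tilde O(\eta^kn)=\tilde O(\eta)$ when $\ell=k$. It is $\tilde O(\eta^2\delta\sqrt{nT})=\tilde O(\delta)$ when $\ell<k$.

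If $\ell'\ge2$, the term is $\tilde O(\eta^{\ell-\ell'})$ times a product of $\ell'$ links around a cycle. Split each $A_0$ into $G+H$. To bound the squared $L^2$ norm, bound one link by its supremum and integrate the remaining path from one end. There are five possibilities.

1. All links are $G$. Then $\ell=k$. The term is $\tilde O(\eta)$ unless $\ell'=k$, in which case it equals $G_k=G(u_1,u_2)\cdots G(u_k,u_1)$.
2. There are both a $G$ and a small link. Bounding the $G$ gives squared norm $\tilde O(\delta)$.
3. All links are small, and one is $A_j$ with $j\ge1$. Bounding that link gives squared norm $\tilde O(T\delta^3)=\tilde O(T^{-1/5})$.
4. All links are $H$ and $\ell'<k$. Then $\ell=k$, and the squared norm is $\tilde O(\eta^2n\delta)=\tilde O(\delta)$.
5. All links are $H$ and $\ell'=k$.

In the last case we use the $L^1$ norm instead. Let $\mathcal H$ be the operator with kernel $|H|$. By (B.3), (B.6), Cauchy–Schwarz and (F2),
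$$\|\mathcal H\|=\tilde O(\sqrt{\delta/T}),\qquad E|H|=\tilde O(\sqrt\delta/T).$$
By (B.6), the kernel of $\mathcal H^{k-1}$ is bounded by $\tilde O(\delta)\|\mathcal H\|^{k-3}$. Therefore
$$T^{k/2}E|H(u_1,u_2)\cdots H(u_k,u_1)|=\tilde O(\delta^{k/2}T^{1/2})=\tilde O(T^{-1/10}).$$
Applying (A.1) to every term proves (3.3) with $\mathbb U_k=\mathbb U(G_k)$.

**Step 4: moments.** Let $\bar G_k$ be the average of $G_k$ over one period from each of $k$ given blocks, and put $\omega_k=m^kE\bar G_k^2$. For functions with $|\varphi_1|,|\varphi_2|\le1$, we have $|Eu\varphi_i(u)|^2\le\|\Sigma_Q\|$. Hence
$$|E\,G(u,v)\varphi_1(u)\varphi_2(v)|\le\eta\|\Sigma_Q\|+E|H|=\tilde O(T^{-1/2}).\tag{B.7}$$
By conditioning, this also holds when $\varphi_1$ and $\varphi_2$ depend on the whole blocks containing $u$ and $v$. We use (B.7) as in the counting lemma for graph limits (Lovász, 2012). Applied to one edge of a four-cycle, it gives $\|E_vG(\cdot,v)G(v,\cdot)\|_2^2=\tilde O(T^{-1/2})$. Thus $\|G_k^\circ-G_k\|_2=\tilde O(T^{-1/4})$.

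Expand a moment of $\sum a_k\mathbb U_k$ as a sum over cycles of blocks. A cycle of length $k$ has weight $\tilde O(B^{-k/2})$ and a kernel bounded by $\tilde O(1)$. Terms in which some block occurs only once vanish. Among the rest, terms in which some block occurs three or more times total $\tilde O(T^{-1/2})$, by counting distinct blocks.

In the remaining terms every block occurs exactly twice. Their total weight is $\tilde O(1)$, so we may replace $G_k^\circ$ by $G_k$. If two blocks are adjacent in exactly one cycle, fix the periods and all the other blocks and apply (B.7). These terms total $\tilde O(T^{-1/2})$.

Otherwise every edge of a cycle belongs to a second cycle. Consecutive edges have the same partner, because their common block lies in only two cycles. So the cycles coincide in pairs. A $k$-cycle has $2k$ labellings, and each pair contributes $2ka_k^2\omega_k$ up to a relative error $O(1/B)$. This is Wick's formula for the stated normal law.

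**Step 5: $\omega_k\to1$ in case (L).** Returning to the unconditional law changes $\omega_k$ by $\tilde O(p)$. Under that law, Lemma B.2 gives $EH^4=O(T^{-1/2})$. So replacing $G$ by $A$ changes the cycle kernel by a function whose squared $L^2$ norm is at most $k\|H^2\|_2\|A^2\|_2^{k-1}=O(T^{-1/4})$.

Let $S_b=m^{-1}\sum_{t\in b}e_te_t'$. It remains to find the limit of
$$(m/n)^kE\{\operatorname{tr}(S_1\cdots S_k)\}^2=\operatorname{tr}(m\mathcal M/n)^k,\qquad\mathcal M=E(S_1\otimes S_1).$$
Since $S_1$ is an unbiased sample covariance matrix,
$$E(S_1)_{ij}(S_1)_{ab}=\Sigma_{ij}\Sigma_{ab}+\frac{\Sigma_{ia}\Sigma_{jb}+\Sigma_{ib}\Sigma_{ja}}{m-1}+\frac{\operatorname{cum}(\nu_{it},\nu_{jt},\nu_{at},\nu_{bt})}m .$$
Hence $\mathcal M=\operatorname{vec}\Sigma(\operatorname{vec}\Sigma)'/(m-1)+(\Gamma\otimes\Gamma)O(\Gamma\otimes\Gamma)'$, with $O$ symmetric and $\|O\|\le C$. After multiplication by $m/n$, the first term has rank one and its eigenvalue tends to $1$. The second has Schatten 3-norm at most $C(m/n)(\operatorname{tr}\Sigma^3)^{2/3}=\tilde O(T^{-1/3})$. So the trace tends to $1$, which completes (b). ∎

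### Proof of Proposition 3.2

Condition on the regressors and on $\mathcal T$. We first show that
$$Y_k(e+w)-Y_k(e)=\tilde O_p(T^{-1/4}).\tag{B.8}$$
By (B.1), the left side is a polynomial of degree at most $2k$ in the variables $\gamma_l/\|\Sigma\|^{1/2}=O_p(1)$. By Lagrange interpolation on a fixed grid, it suffices to treat nonrandom $w$ with $\sum_t|w_t|^2=O(\|\Sigma\|)$.

Put $\vartheta_t=\eta^{1/2}|w_t|$ and $\rho_t=\eta^2(2e_t'w_t+|w_t|^2)$. Then
$$\sum_t\vartheta_t^2=\tilde O(T^{-1/2}),\qquad T^{-1/2}\sum_t\vartheta_t=\tilde O(T^{-1/4}),\qquad\sum_t\|\rho_t\|_2=\tilde O(\eta).\tag{B.9}$$
For every fixed $j\ge0$,
$$\|A_j(w_t,\cdot)\|_4=\tilde O(\vartheta_t).\tag{B.10}$$
In case (N), this follows from $|A_j(w_t,v)|=\tilde O(|w_t|)$ and $E_vA_j(w_t,v)^2=O(\eta^2|w_t|^2)$. In case (L), it follows from (F1) and $\eta\|\Sigma\|\to0$.

Expand the left side of (B.8) using
$$\zeta(e_t+w_t)=\zeta(e_t)+\eta(e_tw_t'+w_te_t'+w_tw_t'-\rho_tI).$$
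Consider a term with $i\ge1$ perturbed positions. Fix their periods and condition on their blocks. At the other positions write $\sqrt T\zeta=D+\sqrt T\zeta^\circ$, and apply (A.1) to the remaining blocks. By the triangle inequality, the $L^2$ norm of the term is bounded by finitely many expressions
$$\tilde O(T^{-i/2})\sum_{t_1,\dots,t_i}\|g_{t_1\dots t_i}\|_2 .$$
Here $g$ is the trace of a product of the perturbations, copies of $D$ and copies of $\zeta$, with independent random arguments. Expand each $\zeta$ as in Step 3. Each position carrying $\eta\rho_tI$ factors out and contributes $\tilde O(T^{-1/2}\eta^2)$, by (B.9).

If all perturbations are of this kind, the remaining trace has $L^2$ norm $\tilde O(n)$. Indeed, every link is $\tilde O(\sqrt n)$, every path of links has norm $\tilde O(1)$, and $|\operatorname{tr}D^j|=\tilde O(n)$. The term is then $\tilde O(T^{-1/2})$.

Otherwise the vectors $w_t$ cut the cycle into paths that involve disjoint random vectors, and each occurrence of a $w_t$ is an end of a path. The operators with kernels $A_j^2$ have norm $\tilde O(1)$, by (F2), (B.5) and (B.6). By (B.10), the $L^2$ norm of a path is therefore $\tilde O(1)$ times one factor $\vartheta_t$ for each such end. This also holds for a single link $A_j(w_s,w_t)$. By (B.9), each position containing $w$ contributes $\tilde O(T^{-1/4})$. This proves (B.8).

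Now $\hat Y_k=\hat\sigma^{-2k}Y_k(e+w)$. By (3.3) and (F3), $Y_k=\tilde O_p(1+\kappa)$. Lemma B.1 then gives the first claim.

On $\hat{\mathcal S}$, expanding the $\hat Z_b$ gives
$$\eta^k\operatorname{tr}(\hat Z_{b_1}\cdots\hat Z_{b_k})=\operatorname*{ave}_{t_i\in b_i}\hat A_{t_1t_2}\cdots\hat A_{t_kt_1}+\tilde O(\eta).$$
On $\mathcal S_2$ we have $\hat A_{st}=\hat\sigma^{-2}\{G(e_s,e_t)+d_{st}\}$ for $s\nsim t$, and $\operatorname{ave}|d_{st}|=\tilde O_p(1/T)$. Hence $\hat\omega_k=\max(1,m^k\operatorname{ave}\bar G_k^2)+o_p(1)$ on $\hat{\mathcal S}$. The U-statistic $m^k\operatorname{ave}\bar G_k^2$ has mean $\omega_k$ and variance $\tilde O(1/T)$. ∎

### Proof of Theorems 3.1 and 4.1

Suppose the rejection probability stayed above some $\alpha'>\alpha$ along a sequence of null models. That sequence would be in case (N). By the two propositions, conditionally on $\mathcal T$,
$$\sum a_k\hat Y_k\le\sum a_k\mathbb U_k-c\kappa+o_p(1)(1+\kappa)\le\sum a_k\mathbb U_k+o_p(1).$$
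Along a subsequence, the method of moments shows that $\sum a_k\mathbb U_k/\{\sum2ka_k^2\max(1,\omega_k)\}^{1/2}$ converges to a centred normal law with variance at most one. Since $z_\alpha>0$, the conditional rejection probability is at most $\alpha+o(1)$. Together with $P(\hat{\mathcal S}\setminus\mathcal T)\to0$, this is a contradiction. Theorem 3.1 follows.

In case (L), $P(\hat{\mathcal S}\cap\mathcal T)\to1$ and $\hat\omega_k\to1$ in probability. Also $\sum a_k\hat Y_k-\operatorname{tr}\psi(D_n)$ converges in law to $N(0,\sum2ka_k^2)$. Theorem 4.1 follows from (3.2). ∎

## Appendix C. Proof of Theorem 4.2

### Proof of Proposition 4.1

**Step 1: joint normality.** For $k\ge3$, let $N_k=\hat Y_k/\sqrt{2k}$, computed from $X$ with no regressors. All the $N_k$ are invariant under rotations of $\mathbb R^n$, so we may fix the directions. We claim that, under the alternative,
$$(N_k-\theta_k)_{k\le K}\xrightarrow{\ \mathcal D\ }N(0,I_K).\tag{C.1}$$
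The same argument with $\tau=0$ gives the corresponding statement under $P_0$. By (F5), it suffices to show that each $N_k-\theta_k$ is asymptotically standard normal and lies within $o_p(1)$ of the chaos of order $2k$.

For $k=1$ this follows from Lyapunov's theorem.

For $k=2$, the mean is $(T-1)\sum h_j^2/(2n)\to\theta_2$. The linear Hoeffding component has variance $O(1/T)$. The degenerate component lies in the fourth chaos, and its variance tends to one. Cai and Ma (2013, Proposition 3) prove that the standardized $N_2$ is asymptotically normal for Gaussian data whenever $n,T\to\infty$, $\operatorname{tr}\Sigma^2\to\infty$ and $\operatorname{tr}\Sigma^4/(\operatorname{tr}\Sigma^2)^2\to0$. These conditions hold here.

For $k\ge3$, normality follows from Propositions 3.1 and 3.2. Normalize $\sigma=1$ and apply (A.2) without conditioning, so that $Q=P_e$, $D=D_n$ and $\operatorname{tr}|D|=O(1)$. For $j\ge1$, the variables $A_j(u,v)$, $A_j(u,u)$ and $\eta\operatorname{tr}D^j$ have every $L^p$ norm bounded by $C_p\eta\|\Sigma\|=O(T^{-1/2})$. The variables $A(u,v)$ and $R(u)$ have bounded moments. By Hölder's inequality and (A.1), the words containing $D$ contribute $o_p(1)$. The remaining term lies in the chaos of order $2k$. This proves (C.1).

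**Step 2: second moment.** Let $f=(f_1,\dots,f_r)$ be the $T\times r$ matrix of factors. Let $\mathcal L_+$ be the density of the averaged law conditioned on $f'f\preceq(1+T^{-1/4})TI$. This event has probability tending to one.

Take two independent copies of the directions and factors, and let $O_{jl}$ be the inner products between the two sets of directions. Then $E_0\mathcal L_+^2$ is the conditional expectation of $\exp\sum_{j,l}\sqrt{h_jh_l}\,O_{jl}f_j'\tilde f_l$. Drop the restriction on $f$, integrate over $f$, and use the restriction on $\tilde f$. This gives
$$E_0\mathcal L_+^2\le(1+o(1))\,E\exp\Big\{\frac{1+T^{-1/4}}2\sum_{j,l}\tau_j\tau_l\,nO_{jl}^2\Big\}.$$
By (F6) and $\det(I-O'O)\le\exp(-\|O\|_F^2)$,
$$\limsup E_0\mathcal L_+^2\le\prod_{j,l}(1-\tau_j\tau_l)^{-1/2}=\exp\sum_{k\ge1}\theta_k^2.\tag{C.2}$$
In particular, $\mathcal L_+$ is uniformly integrable.

**Step 3: approximation.** This is the argument of Janson (1995). Let $\chi_K(g)=\exp\sum_{k\le K}(\theta_kg_k-\theta_k^2/2)$ and $\chi=\min(\chi_K,M)$ for a constant $M$. Expand the square and use (C.1) and (C.2):
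$$\limsup_TE_0\{\mathcal L_+-\chi(N_1,\dots,N_K)\}^2\le e^{\sum_{k\ge1}\theta_k^2}-e^{\sum_{k\le K}\theta_k^2}+E\{\chi_K(g)-\chi(g)\}^2 .$$
The right side tends to zero as $M\to\infty$ and then $K\to\infty$. The stated convergence follows. ∎

### Proof of Proposition 4.2

Set
$$\ell=\lceil c_T\log T\rceil,\qquad M=\Big(\frac{\ell nT}{s_2}\Big)^{1/2},\qquad a=\frac{s_1}{2\sqrt{nT}}-\frac{s_2(T-1)}{2nT},\qquad\varrho=1-\frac\ell M-2a .$$
For large $T$ we have $\ell<n$ and $M\ge2n$, and $\varrho\to1$. Draw an $n\times\ell$ matrix $\Theta$ from the density proportional to
$$\det(\varrho I+\Theta\Theta')^{-T/2}\exp\{-(M-n)\|\Theta\|_F^2/2\}.$$
Given $\Theta$, let the $\nu_t$ be i.i.d. $N(0,\Sigma_\Theta)$ with $\Sigma_\Theta=(\varrho I+\Theta\Theta')^{-1}$. Let $\mathcal L_-$ be the density of the resulting law of $X$.

**Step 1: this law is close to a null mixture.** Write $\Sigma_\Theta=\varrho^{-1}(I-\Omega)$. Then $0\preceq\Omega\preceq\Pi$, where $\Pi$ projects on the range of $\Theta$ and is uniformly distributed. Since $\log n=O(\ell)$, (F6) gives $\max_i\Omega_{ii}\le C\log T/T$ with probability tending to one.

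For such $\Theta$, let $\varepsilon=1/(T\log T)$ and
$$P_\Theta=(1-\varepsilon)N(0,\Sigma_\Theta)+\varepsilon N\big(0,\Sigma_\Theta+\Omega/(\varepsilon\varrho)\big).$$
The covariance of $P_\Theta$ is exactly $\varrho^{-1}I$. Its standardized marginal absolute moments of order $q$ are at most
$$E|N(0,1)|^q\{1+\varepsilon(1+C\log^2T)^{q/2}\}.$$
So $P_\Theta\in\mathcal P_0$ for large $T$. Finally, $P_\Theta^{\otimes T}$ is within $T\varepsilon\to0$ of $N(0,\Sigma_\Theta)^{\otimes T}$ in total variation.

**Step 2: the density.** The determinant in the prior cancels the one in the likelihood, so the integral over $\Theta$ is Gaussian. Therefore
$$\mathcal L_-\propto e^{(1-\varrho)\operatorname{tr}W/2}\det\{(M-n)I+W\}^{-\ell/2}\propto\exp(F+a\operatorname{tr}W),$$
where
$$F=\sum_tg(\lambda_t),\qquad g(\lambda)=\frac\ell2\Big\{\frac{\lambda-n}M-\log\Big(1+\frac{\lambda-n}M\Big)\Big\}.$$
Note that $\ell/M^2=s_2/(nT)$ and $|\nabla F|^2=4\sum_t\lambda_tg'(\lambda_t)^2$. For $\lambda\ge0$,
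$$|g'(\lambda)|\le\frac{s_2}{nT}\min(|\lambda-n|,M),\qquad\Big|g'(\lambda)-\frac{s_2(\lambda-n)}{2nT}\Big|\le\frac{s_2(\lambda-n)^2}{nTM}.\tag{C.3}$$

Let $F_2=s_2\operatorname{tr}(W-nI)^2/(4nT)$. By (C.3) and (F4), $\operatorname{var}(F-F_2)\le CnT/M^2\to0$. Moreover,
$$\operatorname{tr}(W-nI)^2=2nTN_2+2(T-1)\operatorname{tr}W-nT(T-1)+\sum_t(W_{tt}-n)^2,\tag{C.4}$$
and the last sum is $2nT+O_p(n\sqrt T)$. Let $\tilde F$ be $F+a\operatorname{tr}W$ minus its mean. By the choice of $a$,
$$\tilde F=\theta_1N_1+\theta_2N_2+o_p(1).$$

**Step 3: uniform integrability.** By (C.3), $|\nabla F|^2\le C$ when $\varsigma\le2\sqrt T$, and $|\nabla F|^2\le C\varsigma^2\log T/T$ always. By (F4), $F-EF$ has bounded exponential moments of every fixed order. The same holds for $a(\operatorname{tr}W-nT)=O(1)N_1$.

Thus $e^{\tilde F}$ is uniformly integrable. By the joint normality of $(N_1,N_2)$ under $P_0$, we get $E_0e^{\tilde F}\to\exp\{(\theta_1^2+\theta_2^2)/2\}$. Since $\mathcal L_-=e^{\tilde F}/E_0e^{\tilde F}$, the proposition follows. ∎

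### Proof of Theorem 4.2

(a) We may assume $\tau_1<1$. Given $\beta$ and the $\mu_i$, a test is a randomized function of $X$, by Assumption 1. Validity and Proposition 4.2 give $E_0\phi_T\mathcal L_-\le\alpha+o(1)$. So, for every $c>0$, the average power is at most
$$c\alpha+E_0(\mathcal L_+-c\mathcal L_-)^++o(1).$$
By Propositions 4.1 and 4.2, this converges to the same expression for testing the mean $(\theta_1,\theta_2,0,0,\dots)$ against $(\theta_1,\theta_2,\theta_3,\dots)$ in a standard Gaussian sequence. By the Neyman–Pearson lemma, its minimum over $c$ is the best power in that problem. The two means are at distance $\sqrt{V_3(\tau)}$, so this power is $\mathcal E(\tau)$.

(b) For odd $K\ge3$, take $\psi_K(x)=\sum_{k=3}^Ks_kx^k/k$. For $x\ge0$,
$$\frac d{dx}\sum_{k=3}^K\frac{(-x)^k}k=-x^2\,\frac{1+x^{K-2}}{1+x}\le-\frac{x^2}2 .$$
Integrating, evaluating at $\tau_jx$ and summing over $j$ gives $\psi_K(-x)\le-s_3x^3/6$. So $\psi_K$ is admissible, and its SC test is valid by Theorem 3.1.

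Theorem 4.1 applies to every sequence of directions. The power therefore tends uniformly to $\Phi\{(\sum_{k=3}^K\theta_k^2)^{1/2}-z_\alpha\}$. Choose $T_K\uparrow\infty$ such that, for $T\ge T_K$, the size is at most $\alpha+1/K$ and the power is within $1/K$ of this limit. Use $\psi_K$ for $T_K\le T<T_{K+2}$. ∎

### Proof of Corollary 4.1

(a) Under $P_0$, write $\operatorname{tr}W=nT(1+x)$, where $x=O_p((nT)^{-1/2})$. By (C.4),
$$\frac{\operatorname{tr}W^2}{nT}=2N_2+(n+T)(1+2x)+1+o_p(1).$$
Dividing by $(1+x)^2$ gives $TU-n-1=2N_2+o_p(1)$. Proposition 4.2 then yields $E_0\phi_T\mathcal L_-\to\Phi(s_2/2-z_\alpha)$. This is a lower bound for the limiting worst-case size, and $s_2$ is arbitrary.

(b) As $r\to\infty$, we have $s_2=r^{1/5}\to\infty$ and $V_3(\tau)\to0$. Fix a large $r$ and apply Theorem 4.2(a) at level $\alpha+1/r$. For all large $T$, every test of size at most $\alpha+1/r$ has average power at most $\Phi(\sqrt{V_3}-z_{\alpha+1/r})+1/r$. For all large $T$, the power of John's test is also within $1/r$ of (2.3). Let $r$ grow slowly enough that both statements hold. ∎

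## Appendix D. Proof of Theorem 4.3

Take $\sigma=1$, and let $C^*$ be the version of $\hat C$ for the true errors. By Cauchy–Schwarz and Lemma B.1,
$$|\hat\sigma^2\hat C-C^*|\le B_0^{-1/2}\|d\|_F=O_p\big(\|\Sigma\|/\sqrt{B_0c_T}\big).\tag{D.1}$$

**Validity.** Let $\Sigma=I$ and $\mathcal U=\{\sum_{s\in\mathcal I_1}\pm e_s\}$. Then $C^*=\eta B_0^{-3/2}\max_{u\in\mathcal U}\sum_{t\in\mathcal I_2}|u'e_t|$. Let $\varepsilon_t$ be independent random signs. The symmetrization and contraction inequalities give
$$E\max_{u\in\mathcal U}\sum_t|u'e_t|\le B_0E\max_{\mathcal U}|u|+4\sum_sE\Big|e_s'\sum_t\varepsilon_te_t\Big|\le B_0E\max_{\mathcal U}|u|+4B_0\sqrt{nB_0}.$$
In the same way, $E\max_{\mathcal U}|u|=E\sup_{|v|=1}\sum_s|v'e_s|\le B_0+4\sqrt{nB_0}$. Hence $EC^*\le8+\sqrt{B_0/n}$. By (D.1) and Lemma B.1, $\hat C=O_p(1)$ uniformly over $\mathcal P_0$. Validity now follows from Theorem 3.1.

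**Consistency.** The largest eigenvalue of $D_n$ is at least $\tau_1(1-r/n)/(1+r\tau_1/\sqrt{nT})$, which tends to infinity. Passing to subsequences, it suffices to consider two cases.

Suppose first that $\|D_n\|_F\le\log T$. The smallest eigenvalue of $D_n$ has multiplicity $n-r$, so the negative eigenvalues are $\tilde O(\eta)$. They contribute $o(1)$ to $\operatorname{tr}\psi(D_n)$. Since $a_3>0$ and all $a_k\ge0$, we get $\operatorname{tr}\psi(D_n)\to\infty$, and Theorem 4.1 applies.

Suppose next that $\|D_n\|_F>\log T$. The matrix $D_n$ has trace zero and at most $r$ positive eigenvalues, so $\|\Sigma\|\ge\sqrt{c_T}\log T/(2r)$. Let $v$ be a leading unit eigenvector of $\Sigma$, and choose $\varepsilon_t=\operatorname{sign}(v'e_t)$, with $\operatorname{sign}0=1$.

Let $\bar u_1$ and $\bar u_2$ be the averages of $\varepsilon_te_t$ over $\mathcal I_1$ and $\mathcal I_2$. They are independent, with a common mean and covariance at most $\Sigma/B_0$. By (F1) and Hölder's inequality, $E\bar u_1'\bar u_2\ge(E|v'e_t|)^2\ge c\|\Sigma\|$. Also
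$$\operatorname{var}(\bar u_1'\bar u_2)\le\frac{2\|\Sigma\|^2}{B_0}+\frac{n+r\|\Sigma\|^2}{B_0^2}=o(\|\Sigma\|^2).$$
Thus, with probability tending to one,
$$C^*\ge\eta\sqrt{B_0}\,\bar u_1'\bar u_2\ge c\|\Sigma\|/\sqrt{mc_T}\ge c\sqrt{\log T}.$$
The error in (D.1) is of smaller order than $\|\Sigma\|/\sqrt{mc_T}$. Moreover, $\hat\sigma^2\le2\|X\|_F^2/(nT)=O_p(1)$. Therefore $P(\hat C>\log\log T)\to1$. ∎
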